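\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
\bf\Large A Short Proof that Lazy Online Gradient Descent\\ is Universal on Polytopes
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We give a one-page proof of the theorem of Anderson and Leith that Lazy Online Gradient Descent has $O(1)$ pseudo-regret against i.i.d costs on a polytope. It uses only the optimality condition for a projection and Markov's inequality for a fourth moment. The proof covers every step size, every base point and any number of optimal vertices. The resulting bound is independent of dimension and implies both explicit bounds of the original theorem.
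\end{abstract}

\section{Introduction}

Lazy Online Gradient Descent has $O(\sqrt N)$ regret against any bounded sequence of costs. \citet{AL20} proved that on a polytope it also has pseudo-regret $O(L^2D^2/\Delta)$ against i.i.d costs. Here $L$ bounds the length of the cost vectors, $D$ is the diameter, and $\Delta$ is the smallest positive suboptimality gap of a vertex. An algorithm with both guarantees is called \emph{universal}. In this paper we give a short proof of the i.i.d guarantee.

The original proof sorts the vertices into layers and estimates angles to their normal cones. It then divides the turns into two segments. The first is handled by the worst-case regret bound and the Azuma--Hoeffding inequality. The second is handled by the vector concentration inequality of \citet{Pinelis} and a sum over the layers. Counting the appendices this takes twelve lemmas.

We need none of these steps. A single deterministic inequality bounds the pseudo-regret on every turn, early or late, in terms of the sampling error on that turn. We then replace all the sampling errors with one random variable that dominates each of them in distribution. What remains is the sum $\sum_{n\le m}n^{-1/2}\le 2\sqrt m$.

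\subsection{Related Work}

\citet{Huang} show that Follow-the-Leader has finite expected regret on a polytope when the costs are i.i.d and the optimal vertex is unique. \citet{MG} show that Hedge is universal on the simplex. Lazy Gradient Descent is treated on the simplex by \citet{AL19}, again with two segments and the Pinelis inequality, and on strongly convex domains by \citet{AL21}.

Our ingredients have precedents. \citet{MM} show that a sufficiently small regulariser does not move the solution of a linear program off the optimal face. \citet[Corollary 2.6]{GN} give an explicit threshold for the quadratic regulariser, using the projection inequality and a decomposition into vertices. In the absence of noise the threshold in our Lemma \ref{turn} is theirs. Bounding the loss of a decision by the estimation error, and by zero when that error is small compared to a gap, is the standard argument for plug-in rules. See \citet{AT} for classification and \citet{HKM} for polytopes. Lemma \ref{moment} is the vector form of the computation in Cantelli's proof of the strong law of large numbers, and stochastic domination is a textbook tool.

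The closest work is \citet{AL20}, which contains the only earlier proof of the theorem that we know. We keep its central idea, that a small sampling error confines the action to a face whose vertices all have small gaps. Our contribution is to put this idea in a form that holds from the start and can be summed over all turns at once.

\subsection{Summary and Contribution}

Theorem \ref{original} restates the main theorem of \citet{AL20}. Section 2 proves the stronger Theorem \ref{main} from first principles. Section 3 checks that Theorem \ref{main} implies Theorem \ref{original} with its exact constants, and ends with some remarks on the hypotheses.

\section*{Terminology and Problem Setup}

The domain $\cP\subset\RR^d$ is a polytope, meaning the convex hull of its finitely many vertices. We write $\|\cdot\|$ for the Euclidean norm, $D$ for the diameter of $\cP$, and $\Pi_\cP(y)$ for the point of $\cP$ nearest to $y$.

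The \emph{cost vectors} $a_1,a_2,\ldots\in\RR^d$ are independent with common mean $a$. They satisfy $\|a_i\|\le L$ and $\|a_i-a\|\le R$ for some $L,R>0$. This includes the i.i.d case. The \emph{action} $x_n\in\cP$ is chosen after seeing $a_1,\ldots,a_{n-1}$.

Fix any minimiser $v^*$ of $a\cdot x$ over $\cP$. The \emph{gap} of $x\in\cP$ is $a\cdot(x-v^*)\ge0$, and the \emph{pseudo-regret} is the sum of the gaps of the actions. Let $\Delta$ be the smallest positive gap of a vertex. We assume some vertex has positive gap, since otherwise the pseudo-regret is zero.

\subsection*{Lazy Online Gradient Descent}

\begin{algorithm}[h]
\caption{Lazy Anytime Online Gradient Descent}
\DontPrintSemicolon
\KwData{Base point $y_1\in\RR^d$ and parameter $\eta>0$.}
\For{$n=1,2,\ldots$}{
play $x_n=\Pi_\cP(y_n)$ and observe $a_n$\;
set $y_{n+1}=y_1-\eta\,(a_1+\cdots+a_n)/\sqrt n$\;
}
\end{algorithm}

The lazy update goes back to \citet{Z}. Its $O(\sqrt N)$ worst-case regret is classical and plays no part in our proof. The result we reprove is the following, where $\|\cP\|=\max\{\|x-y_1\|:x\in\cP\}$.

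\begin{theorem}[{\citealp[Theorem 2]{AL20}}]\label{original}
For every $y_1\in\RR^d$, $\eta>0$ and $\alpha>3$, with $\beta=\frac13-\frac1\alpha$, Algorithm 1 satisfies
\begin{equation}\label{first}
\begin{split}
\Ex\left[\sum_{i=1}^\infty a\cdot(x_i-v^*)\right]\le LD
&+\frac1\Delta\left(\frac{\|\cP\|^2}{2\eta}+2\eta L^2+\sqrt{\frac\pi2}\,RD\right)\left(\frac{3\alpha D^2}{2\eta}+\frac{\eta L^2}{\alpha}\right)\\
&+\frac{12R^2D^2}{\beta^2\Delta}\exp\left(-\frac12\left(\frac{\alpha\beta\|\cP\|}{\eta R}\right)^2\right).
\end{split}
\end{equation}
If $y_1\in\cP$ and $\eta=D/(2L)$ then
\begin{equation}\label{second}
\Ex\left[\sum_{i=1}^\infty a\cdot(x_i-v^*)\right]\le LD+\left(31L\left(2L+\sqrt{\frac\pi2}\,R\right)+15R^2\right)\frac{D^2}{\Delta}.
\end{equation}
\end{theorem}

\section{Lazy Online Gradient Descent on Polytopes}

From here on we write $A=\|\cP\|/\eta$ and $\rho=\min\{L,R\}$.

\begin{theorem}\label{main}
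For every $y_1\in\RR^d$ and $\eta>0$, Algorithm 1 satisfies
\begin{equation}\label{new}
\Ex\left[\sum_{i=1}^\infty a\cdot(x_i-v^*)\right]\le LD+\frac{2D^2}{\Delta}(A+2\rho)^2.
\end{equation}
In particular, if $y_1\in\cP$ and $\eta=D/(2L)$ the right-hand side is at most $LD+32L^2D^2/\Delta$.
\end{theorem}

\subsection*{Proof Outline}

Define the sampling error $\eps_n$ and the nondecreasing function $f:[0,\infty)\to[0,\infty)$ by
\[
\eps_n=\frac1{\sqrt n}\sum_{i=1}^n(a-a_i),\qquad\qquad
f(t)=\begin{cases}0&\text{if }t<\Delta,\\ t&\text{if }t\ge\Delta.\end{cases}
\]
For every $z\ge0$ we have
\begin{equation}\label{sum}
\sum_{n=1}^\infty f\left(\frac z{\sqrt n}\right)=\sum_{1\le n\le z^2/\Delta^2}\frac z{\sqrt n}\le z\int_0^{z^2/\Delta^2}\frac{ds}{\sqrt s}=\frac{2z^2}{\Delta}.
\end{equation}
Lemma \ref{turn} bounds the gap of $x_{n+1}$ by the $n$th term of this series, but with a value of $z$ that depends on $\eps_n$. Lemma \ref{moment} lets us use the same random $z$ in every term.

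\begin{lemma}\label{turn}
For each $n\ge1$ we have $\displaystyle a\cdot(x_{n+1}-v^*)\le f\left(\frac{D(A+\|\eps_n\|)}{\sqrt n}\right)$.
\end{lemma}

\begin{proof}
Write $x=x_{n+1}$ and
\[
w=\frac{y_{n+1}-x}{\eta}=\frac{y_1-x}{\eta}+\eps_n-\sqrt n\,a.
\]
The optimality condition for the projection $x=\Pi_\cP(y_{n+1})$ says that $x$ maximises $u\mapsto w\cdot u$ over $\cP$. Express $x$ as a convex combination of vertices with positive weights. Each vertex $v$ in the combination must also be a maximiser, so $w\cdot(v-v^*)\ge0$. Rearranging and applying Cauchy--Schwarz gives
\[
a\cdot(v-v^*)\le\frac1{\sqrt n}\left(\frac{y_1-x}{\eta}+\eps_n\right)\cdot(v-v^*)\le\frac{D(A+\|\eps_n\|)}{\sqrt n}.
\]
Apply $f$ to both ends. The left end is unchanged, because the gap of a vertex is either $0$ or at least $\Delta$. Now average over $v$ with the weights of the combination.
\end{proof}

\begin{lemma}\label{moment}
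For each $n\ge1$ we have $\Ex\|\eps_n\|^4\le4\rho^4$.
\end{lemma}

\begin{proof}
Let $X_i=a-a_i$. We have $\|X_i\|\le R$ and $\Ex\|X_i\|^2=\Ex\|a_i\|^2-\|a\|^2\le L^2$, so $\Ex\|X_i\|^2\le\rho^2$. Also $\|X_i\|\le\min\{2L,R\}\le2\rho$, so $\Ex\|X_i\|^4\le4\rho^4$. Expand
\[
n^2\,\Ex\|\eps_n\|^4=\sum_{i,j,k,l\le n}\Ex\big[(X_i\cdot X_j)(X_k\cdot X_l)\big].
\]
The $X_i$ are independent with mean zero, so a term vanishes if some index occurs exactly once. There remain $n$ terms with four equal indices, each at most $4\rho^4$, and $3n(n-1)$ terms in which two indices $p\ne q$ occur twice. By Cauchy--Schwarz and independence each of the latter is at most $\Ex\|X_p\|^2\,\Ex\|X_q\|^2\le\rho^4$. The total is at most $(3n^2+n)\rho^4\le4n^2\rho^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $Z=\sqrt2\,\rho\,U^{-1/4}$ for $U$ uniform on $(0,1)$. Then $\Ex[Z^2]=4\rho^2$ and hence $\Ex[Z]\le2\rho$. Lemma \ref{moment} and Markov's inequality give, for all $n\ge1$ and $t>0$,
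\[
P(\|\eps_n\|\ge t)\le\min\{1,4\rho^4/t^4\}=P(Z>t).
\]
It follows that $\Ex[h(\|\eps_n\|)]\le\Ex[h(Z)]$ for every nondecreasing $h\ge0$. Indeed each nonempty set $\{h>s\}$ is a half-line, so $P(h(\|\eps_n\|)>s)\le P(h(Z)>s)$, and we integrate over $s>0$. Combining this with Lemma \ref{turn}, monotone convergence and \eqref{sum} gives
\[
\Ex\left[\sum_{n=1}^\infty a\cdot(x_{n+1}-v^*)\right]
\le\Ex\left[\sum_{n=1}^\infty f\left(\frac{D(A+Z)}{\sqrt n}\right)\right]
\le\frac{2D^2}{\Delta}\,\Ex\big[(A+Z)^2\big]
\le\frac{2D^2}{\Delta}(A+2\rho)^2.
\]
The first turn adds $a\cdot(x_1-v^*)\le\|a\|D\le LD$. This proves \eqref{new}. If $y_1\in\cP$ and $\eta=D/(2L)$ then $A\le2L$, and so $2(A+2\rho)^2\le32L^2$.
\end{proof}

\section{Recovering the Original Constants}

It remains to compare the right-hand sides of the two theorems.

\begin{proof}[Proof of Theorem \ref{original}]
The bound \eqref{second} follows from Theorem \ref{main} because $32L^2\le31L\cdot2L$.

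Write the right-hand side of \eqref{first} as $LD+BD^2/\Delta$. By Theorem \ref{main} it is enough to show $B\ge2(A+2\rho)^2$. Put $\gamma=\alpha\beta>0$, so that $\alpha=3(1+\gamma)$. Dropping the terms $\sqrt{\pi/2}\,RD$ and $\eta L^2/\alpha$ leaves
\[
B\ge\frac94(1+\gamma)(A^2+4L^2)+\frac{12R^2}{\beta^2}\exp\left(-\frac{\gamma^2A^2}{2R^2}\right).
\]
We have $12/\beta^2=108(1+\gamma)^2/\gamma^2\ge432/\gamma\ge e^6/\gamma$. Since $e^{6-s}\ge7-s$ for all real $s$, the last term above is at least $7R^2/\gamma-\gamma A^2/2$. Therefore
\begin{align*}
B&\ge2A^2+8L^2+\left(\frac{A^2}4+L^2\right)+7\left(\frac{\gamma A^2}4+\frac{R^2}\gamma\right)\\
&\ge2A^2+8L^2+AL+7AR\ \ge\ 2(A+2\rho)^2,
\end{align*}
where the second step applies the AM--GM inequality to each bracket.
\end{proof}

\subsection{Discussion}

Theorem \ref{original} is stated for every base point. The original estimate for the first segment \citep[proof of Lemma 8]{AL20} replaces $\|\cP\|$ with $D$, which is justified when $y_1\in\cP$ but not for a distant base point. The proof above covers both cases.

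The factor $2$ in front of $D^2$ in \eqref{new} cannot be lowered below $1$. Take $\cP=[0,1]$, constant costs $a_i=\Delta$ and $y_1>1$. Then $x_{n+1}=1$ whenever $0\le n\le(y_1-1)^2/(\eta\Delta)^2$, so the pseudo-regret is at least $(y_1-1)^2/(\eta^2\Delta)$. As $y_1\to\infty$ this is asymptotic to $D^2A^2/\Delta$.

Boundedness of the costs was used only on the first turn and to bound two moments in Lemma \ref{moment}. Hence \eqref{new} also holds for unbounded costs, with $\|a\|D$ in place of $LD$ and with any $\rho>0$ such that all $\Ex\|a_i-a\|^4\le\rho^4$.

Finally, the right-hand side of \eqref{first} diverges as $\eta\to\infty$, while that of \eqref{new} decreases. The limiting value $A=0$ gives a valid bound for Follow-the-Leader with any tie-breaking rule. Its action $x_{n+1}$ maximises $w\cdot u$ for $w=\eps_n-\sqrt n\,a$, and the rest of the proof is unchanged.

\end{document}
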